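# Relaxed Inertial Subgradient Extragradient Methods with a Correction Term: Inertial Factors Tending to One for Quasimonotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Ogwo, Izuchukwu, Shehu and Mewomo studied relaxed inertial subgradient extragradient methods under an inequality that ties the inertial factor to the relaxation factor. They asked how the inertial factor could be allowed to tend to $1$. We show that the inequality can be discarded once a correction term is added to the extrapolation step.

Let the operator be Lipschitz continuous and quasimonotone, with a Minty solution, and keep their conditions on weak continuity and on the zeros of the operator. Then the corrected method converges weakly for every nonnegative inertial sequence with summable products. This includes $n/(n+\alpha)$, $\alpha>1$, with relaxation factor $1$, a choice for which the uncorrected method can diverge.

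Suitable Nesterov-type parameters also accelerate the method. If the operator does not vanish at the limit, the best residual among the first $n$ iterates is $o(1/n)$. A second method, with a smaller stepsize, has this rate at the last iterate. The same rates hold for a class of non-monotone operators that may vanish at the solutions.

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $\mathcal C\subset\mathcal H$ is nonempty, closed and convex, and $A:\mathcal H\to\mathcal H$ is $L$-Lipschitz continuous. We consider the variational inequality problem

$$\text{find } x\in\mathcal C\text{ such that }\langle Ax,y-x\rangle\ge0\quad\forall y\in\mathcal C,\tag{1.1}$$

and write $VI(\mathcal C,A)$ for its solution set.

Korpelevich's extragradient method [11] solves (1.1) for monotone $A$ with two projections onto $\mathcal C$ in each step. Censor, Gibali and Reich [6] replaced the second one by an explicit projection onto a half-space $T_n$. Liu and Yang [13] extended the analysis to quasimonotone operators. Ogwo et al. [17] then added an inertial factor $\theta_n$ and a relaxation factor $\rho_n$:

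$$\begin{cases}w_n=x_n+\theta_n(x_n-x_{n-1}),\\ y_n=P_{\mathcal C}(w_n-\lambda_nAw_n),\qquad z_n=P_{T_n}(w_n-\lambda_nAy_n),\\ x_{n+1}=(1-\rho_n)w_n+\rho_nz_n.\end{cases}\tag{1.2}$$

Their main results [17, Theorems 4.8 and 4.12] assert weak convergence for quasimonotone, sequentially weakly continuous operators that have a Minty solution and only finitely many non-Minty zeros in $\mathcal C$. The parameters must satisfy $\liminf\rho_n>0$, the summability condition (2.6) below, and a coupling inequality [17, Assumption 3.1]. These conditions exclude Nesterov's regime $\theta_n\to1$ [16], which is left as an open problem in [17, Remark 4.17(3)].

Related results have a similar trade-off. Boţ, Sedlmayer and Vuong [4] treat the forward-backward-forward method, and Maulén, Fierro and Peypouquet [15] treat quasi-nonexpansive iterations. In both papers the limit of $\rho_n$ must be below a multiple of $(1-\theta)^2/(1-\theta+2\theta^2)$, where $\theta=\lim\theta_n$. Attouch and Cabot [1] allow $\theta_n\to1$ for monotone inclusions, with vanishing relaxation.

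The usual estimates for quasimonotone problems give square-summable residuals, and hence the rate $o(n^{-1/2})$ for the best iterate. Wang, Liu and Yang [21] obtain faster convergence under an additional growth condition along the iterates. For the extragradient method, the worst-case order $n^{-1/2}$ already occurs for monotone operators [9].

Residuals of order $1/n$ are obtained by anchoring [5, 12, 22] or by inertia with a correction term [2, 3, 10, 14, 18]. Those analyses rely on monotonicity, cohypomonotonicity, or nonexpansiveness of the iteration map. None of these properties follows from quasimonotonicity.

We show that correction terms remain effective without these properties. Our first method changes only the first line of (1.2), to

$$w_n=x_n+\theta_n(x_n-x_{n-1})+\gamma_n(w_{n-1}-x_n),\tag{1.3}$$

with $\gamma_n$ given explicitly in terms of $\{\theta_n\}$. The results are as follows.

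1. Under the operator assumptions of [17], the method converges weakly whenever (2.6) holds, $\rho_n\in(0,1]$ and $\liminf\rho_n>0$ (Theorem 4.5). No coupling inequality is needed, and both stepsize rules of [17] are allowed in their full range. In particular, $\theta_n\to1$ is compatible with $\rho_n\equiv1$. This is false for (1.2) itself (Example 5.3).

2. Let $\theta_n=n/(n+\alpha)$ and $\gamma_n=(n+s)/(n+\alpha)$ with $1<s<\alpha-1$, and let $\rho_n$ be constant. If $A$ does not vanish at the limit, the best residual is $o(1/n)$. A second method has this rate at the last iterate, for instance when $\rho_n\equiv1$ and $\lambda L<1/3$ (Theorem 4.9 and Corollary 4.10).

3. The same convergence and rates hold for Lipschitz operators with a Minty solution that have a finite modulus (Definition 2.1) on bounded sets. Such operators need not be weakly continuous and may vanish at the solutions.

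Section 2 collects the tools, and Section 3 states the methods. Section 4 proves convergence and then the rates. Section 5 gives examples, and Section 6 concludes.

## 2 Preliminaries

We write $\rightharpoonup$ for weak convergence and $B(x,r)$ for a closed ball. The operator $A$ is *quasimonotone* if, for all $x,y\in\mathcal H$,
$$\langle Ax,y-x\rangle>0\implies\langle Ay,y-x\rangle\ge0.$$
The set of *Minty solutions* is
$$\Gamma=\{x\in\mathcal C:\langle Ay,y-x\rangle\ge0\ \ \forall y\in\mathcal C\}.$$
By continuity, $\Gamma\subset VI(\mathcal C,A)$.

Let $N_{\mathcal C}$ be the normal cone of $\mathcal C$, and let $\mathcal G$ be the graph of $A+N_{\mathcal C}$. Thus $(y,f)\in\mathcal G$ means that $y\in\mathcal C$ and

$$\langle Ay,x-y\rangle\ge\langle f,x-y\rangle\quad\forall x\in\mathcal C.\tag{2.1}$$

We call $\|f\|$ a *residual* of $y$. Since $y=P_{\mathcal C}(y-Ay+f)$, it bounds the natural residual $\|y-P_{\mathcal C}(y-Ay)\|$. The set $\mathcal G$ is norm closed. For $(y,f),(y',f')\in\mathcal G$ and $\bar x\in\Gamma$, (2.1) gives

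$$\langle f,y-\bar x\rangle\ge0,\qquad\langle f'-f,y'-y\rangle\ge-L\|y'-y\|^2.\tag{2.2}$$

**Definition 2.1** Let $U\subset\mathcal H$ and $K\ge0$. We say that $A$ *has modulus $K$ on $U$* if for all $y,y'\in U\cap\mathcal C$ there is a number $\pi\ge0$ such that

$$\langle Ay',y'-y\rangle\ge\pi\langle Ay,y'-y\rangle,\qquad|\pi-1|\le K\|y'-y\|.\tag{2.3}$$

Modulus $0$ is monotonicity. If $A$ has modulus $K$ on $U$, and $(y,f),(y',f')\in\mathcal G$ with $y,y'\in U$, then (2.1) and (2.3) give $\langle f',y'-y\rangle\ge\pi\langle f,y'-y\rangle$. Hence

$$\langle f'-f,y'-y\rangle\ge-K\|f\|\,\|y'-y\|^2.\tag{2.4}$$

The right side involves only one of the two residuals. This will be essential.

The next lemma is a quantitative form of the classical fact that a continuous quasimonotone map behaves like a pseudomonotone one away from its zeros (compare [7]).

**Lemma 2.2** *Let $A$ be quasimonotone and $Ay\ne0$. For every $y'\in\mathcal H$ there is $\pi\ge0$ satisfying (2.3) with $K=2L/\|Ay\|$.*

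**Proof** Put $h=y'-y$, $e=Ay/\|Ay\|$, $c=\langle e,h\rangle$ and $h_0=h-ce$. For $t>0$ we have $\langle Ay,h_0+te\rangle>0$, so $\langle A(y+h_0+te),h_0+te\rangle\ge0$. Letting $t\downarrow0$ gives $\langle A(y+h_0),h_0\rangle\ge0=\langle Ay,h_0\rangle$. Therefore
$$\langle Ay'-Ay,h\rangle\ge c\langle Ay'-Ay,e\rangle+\langle Ay'-A(y+h_0),h_0\rangle\ge-2L|c|\|h\|=-K\|h\|\,|\langle Ay,h\rangle|.$$
If $\langle Ay,h\rangle\le0$, take $\pi=1+K\|h\|$. Otherwise we also have $\langle Ay',h\rangle\ge0$, and we take $\pi=\max\{1-K\|h\|,0\}$. ∎

We also need local solvability of the resolvent equation with an arbitrarily large parameter.

**Lemma 2.3** *Let $A$ have modulus $K$ on $U$. Let $(p_0,q_0)\in\mathcal G$, $u\in\mathcal H$, $\ell>0$ and $D=\|p_0+\ell q_0-u\|$. Suppose that*
$$B(p_0,2D)\subset U,\qquad K(\|p_0-u\|+2D)\le\tfrac12.$$
*Then there is $(p,q)\in\mathcal G$ with $p+\ell q=u$ and $\|p-p_0\|\le2D$.*

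**Proof** Fix $h\in(0,\frac12]$ with $h\ell L\le\frac12$. Given $p_j$, let $p_{j+1}$ be the fixed point of the contraction
$$p\mapsto P_{\mathcal C}\Big(\frac{p_j+hu-h\ell Ap}{1+h}\Big).$$
Writing $e_j=p_j+\ell q_j-u$, we obtain $q_{j+1}$ such that $(p_{j+1},q_{j+1})\in\mathcal G$ and $p_{j+1}-p_j=-he_{j+1}$. By the Cauchy–Schwarz inequality, for real $c$,

$$\langle e_{j+1}-e_j,p_{j+1}-p_j\rangle\ge c\|p_{j+1}-p_j\|^2\implies(1+ch)\|e_{j+1}\|\le\|e_j\|.\tag{2.5}$$

By (2.2), this applies with $c=-\ell L$. Hence $\|p_{j+1}-p_j\|\le\|e_j\|$.

We prove by induction that $\|p_j-p_0\|+2\|e_j\|\le2D$. If this holds for $j$, then $p_j,p_{j+1}\in B(p_0,2D)$ and $\ell\|q_j\|\le\|p_0-u\|+2D$. By (2.4), we may now take $c=\frac12$ in (2.5). This gives
$$2\|e_{j+1}\|+\|p_{j+1}-p_j\|\le2\|e_j\|,$$
which completes the induction. It also shows that $e_j\to0$ geometrically. So $(p_j,q_j)$ converges, and its limit is the required pair. ∎

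As in [1, 17], we consider sequences $\theta_n\ge0$ for which

$$t_n:=1+\sum_{l=n}^\infty\prod_{j=n}^l\theta_j<\infty\quad\forall n\ge1.\tag{2.6}$$

Then $t_n=1+\theta_nt_{n+1}$. The following fact is standard.

**Lemma 2.4** *Suppose that nonnegative sequences satisfy $E_{n+1}+c_n\le(1+\chi_n)E_n+\beta_n$ for $n\ge N$, where $\sum\chi_n<\infty$ and $\sum\beta_n<\infty$. Then $\{E_n\}$ converges and $\sum c_n<\infty$.*

## 3 Proposed Methods

**Assumption 3.1** We always assume:

(a) $\Gamma\neq\emptyset$.

(b) $A$ is $L$-Lipschitz continuous on $\mathcal H$.

For weak convergence we use one of the following two conditions.

(c) $A$ is quasimonotone, and $\{z\in\mathcal C:Az=0\}\setminus\Gamma$ is at most countable. Moreover, if $y_j\in\mathcal C$, $y_j\rightharpoonup y$ and $Ay_j\to0$, then $Ay=0$.

(c\*) The set $VI(\mathcal C,A)\setminus\Gamma$ is at most countable. Moreover, if $(y_j,f_j)\in\mathcal G$, $y_j\rightharpoonup y$ and $f_j\to0$, then $y\in VI(\mathcal C,A)$.

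Condition (c) follows from [17, Assumption 3.2(c)–(e)]. Condition (c\*) involves no monotonicity and corresponds to [17, Theorem 4.15]. Its second part is automatic in finite dimensions.

We use either of the stepsize rules of [17], and attach a number $a\in(0,1)$ to each.

**(S1)** Take $\lambda_n\equiv\lambda\in(0,1/L)$, and put $a=\lambda L$.

**(S2)** Choose $\lambda_1>0$, $\mu\in(0,1)$ and a summable sequence $\xi_n\ge0$. Put $a=\sqrt{\mu/(2-\mu)}$ and
$$\lambda_{n+1}=\min\Big\{\frac{\mu(\|w_n-y_n\|^2+\|z_n-y_n\|^2)}{2\langle Aw_n-Ay_n,z_n-y_n\rangle},\ \lambda_n+\xi_n\Big\},$$
where the quotient is omitted if its denominator is not positive. This rule is due to [13] and does not use $L$.

In both methods, $\{\theta_n\}$ is a nonnegative sequence satisfying (2.6), $\omega\in(0,1)$ is fixed, and

$$\gamma_n=\theta_n+\frac{\omega}{t_{n+1}}.\tag{3.1}$$

**Algorithm 3.2** *Correction in the extrapolation step.*

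**Step 0:** Choose $x_0,x_1\in\mathcal H$, set $w_0=x_1$, and choose $\rho_n>0$ with
$$0<\liminf_{n\to\infty}\rho_n\le\limsup_{n\to\infty}\rho_n<\frac2{1+a}.\tag{3.2}$$
For $n=1,2,\dots$, perform the following two steps.

**Step 1:** Compute $w_n$ by (1.3) and set $v_n=w_n$.

**Step 2:** Compute
$$\begin{aligned}y_n&=P_{\mathcal C}(v_n-\lambda_nAw_n),\\ T_n&=\{x\in\mathcal H:\langle v_n-\lambda_nAw_n-y_n,x-y_n\rangle\le0\},\\ z_n&=P_{T_n}(v_n-\lambda_nAy_n),\qquad g_n=v_n-z_n,\\ x_{n+1}&=(1-\rho_n)w_n+\rho_nz_n.\end{aligned}$$

**Algorithm 3.3** *Correction inside the projections.*

**Step 0:** Choose $x_0,x_1\in\mathcal H$ and set $g_0=0$. Require $\gamma_n\le1$ and $\rho_n\equiv\rho$, where
$$\frac{2a}{1-a^2}<\rho<\frac4{3(1+a)}.\tag{3.3}$$
For $n=1,2,\dots$, perform the following two steps.

**Step 1:** Compute $w_n=x_n+\theta_n(x_n-x_{n-1})$ and $v_n=w_n+\gamma_ng_{n-1}$.

**Step 2:** Proceed as in Step 2 of Algorithm 3.2.

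**Remark 3.4** Each iteration uses two values of $A$, one projection onto $\mathcal C$ and one onto a half-space, exactly as (1.2) does. Condition (3.2) admits every sequence in $(0,1]$ that is bounded away from zero. Condition (3.3) admits $\rho=1$ when $\lambda L<1/3$ in (S1) or $\mu<1/5$ in (S2).

**Remark 3.5** Let $\theta_n=n/(n+\alpha)$ with $\alpha>1$. The numbers $\hat t_n=(n+\alpha-1)/(\alpha-1)$ satisfy $\hat t_n=1+\theta_n\hat t_{n+1}$, and $\theta_n\cdots\theta_l\,\hat t_{l+1}=O(l^{1-\alpha})\to0$. Hence (2.6) holds with $t_n=\hat t_n$. With $s=\omega(\alpha-1)$, the parameters become

$$\theta_n=\frac n{n+\alpha},\qquad\gamma_n=\frac{n+s}{n+\alpha},\qquad0<s<\alpha-1.\tag{3.4}$$

**Remark 3.6** Correction terms of this kind appear in the proximal methods of Kim [10] and Maingé [14]. With (3.4), formula (1.3) is the fast Krasnoselskii–Mann scheme of [2, 3], applied here to a map that need not be nonexpansive. Rewriting inertial schemes by means of an anchor sequence, as in Lemma 4.3, is also known in the monotone setting; see [20, 23]. Lemma 4.1 views Step 2 as a proximal step with relative error, following Solodov and Svaiter [19].

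## 4 Convergence Analysis

We treat both algorithms together, under Assumption 3.1(a)–(b). Put $\sigma=0$ for Algorithm 3.2 and $\sigma=1$ for Algorithm 3.3. Set $g_0=0$, $\rho_0=\rho_1$, and
$$f_n=g_n/\lambda_n,\qquad r_n=y_n-x_{n+1}.$$
The definitions give

$$w_n-z_n=g_n-\sigma\gamma_ng_{n-1},\tag{4.1}$$

$$x_{n+1}=x_n+\theta_n(x_n-x_{n-1})+\gamma_n\rho_{n-1}g_{n-1}-\rho_ng_n.\tag{4.2}$$

The letter $M$ denotes constants independent of $n$, which may change from line to line.

**Lemma 4.1** *We have $(y_n,f_n)\in\mathcal G$. The sequence $\{\lambda_n\}$ has bounded variation and a positive lower bound. For each $a'>a$ and all large $n$,*

$$\|z_n-y_n\|\le a'\|w_n-y_n\|.\tag{4.3}$$

**Proof** The vector $v_n-\lambda_nAw_n-y_n$ lies in $N_{\mathcal C}(y_n)$. Projection onto $T_n$ subtracts a nonnegative multiple of this vector. Hence $g_n-\lambda_nAy_n\in N_{\mathcal C}(y_n)$, which is the first claim.

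We also have $y_n=P_{T_n}(v_n-\lambda_nAw_n)$. Firm nonexpansiveness of $P_{T_n}$ gives
$$\|z_n-y_n\|^2\le\lambda_n\langle Aw_n-Ay_n,z_n-y_n\rangle.$$
This proves (4.3) for (S1).

For (S2), Lipschitz continuity gives $\min\{\mu/L,\lambda_n\}\le\lambda_{n+1}\le\lambda_n+\xi_n$. So $\{\lambda_n\}$ has a positive lower bound and bounded variation, and $\mu_n:=\mu\lambda_n/\lambda_{n+1}\to\mu$. The last display and (S2) give $(2-\mu_n)\|z_n-y_n\|^2\le\mu_n\|w_n-y_n\|^2$, and (4.3) follows. ∎

The inequalities (3.2) and (3.3) are strict. After increasing $a$ slightly, we may therefore assume that (4.3) holds with $a'=a$.

**Lemma 4.2** *There are constants $c_1>c_0>0$ and $M$ with the following property. For all large $n$ and all $\hat g,\hat g'\in\mathcal H$, the vectors $G=g_n-\hat g$ and $G'=g_{n-1}-\hat g'$ satisfy*
$$2\rho_n\langle G,r_n\rangle-\rho_n^2\|G\|^2+c_0\|r_n\|^2\le(c_1-c_0)\|G'\|^2-(c_1+c_0)\|G\|^2+M\|\hat g-\sigma\gamma_n\hat g'\|^2.$$

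**Proof** Put $h=w_n-z_n$ and $\tilde\rho=(1-a^2)\rho_n$. Expanding squares shows that (4.3) is equivalent to
$$\|(1-a^2)(w_n-y_n)-h\|\le a\|h\|.$$
Since $r_n=\rho_nh-(w_n-y_n)$, this reads

$$\|(1-a^2)r_n+(1-\tilde\rho)h\|\le a\|h\|.\tag{4.4}$$

By (4.1), $h=H+\hat h$, where $H=G-\sigma\gamma_nG'$ and $\hat h=\hat g-\sigma\gamma_n\hat g'$. Hence
$$(1-a^2)\big(2\langle G,r_n\rangle-\rho_n\|G\|^2\big)\le-Q+M\|G\|\|\hat h\|,$$
where
$$Q=\tilde\rho\|G\|^2+2(1-\tilde\rho)\langle G,H\rangle-2a\|G\|\|H\|.$$

**Case 1: $\sigma=0$.** Here $H=G$, so $Q=(1-a)\big(2-(1+a)\rho_n\big)\|G\|^2$. By (3.2), the coefficient is eventually bounded below by a positive number.

**Case 2: $\sigma=1$.** We use the three relations
$$2\langle G,H\rangle=\|G\|^2+\|H\|^2-\gamma_n^2\|G'\|^2,$$
$$2\|G\|\|H\|\le2\|G\|^2+\tfrac12\|H\|^2,\qquad\|H\|^2\le2\|G\|^2+2\gamma_n^2\|G'\|^2.$$
With $m=\max\{\tilde\rho-1+a/2,0\}$, they give
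$$Q\ge(1-2a-2m)\|G\|^2-(1-\tilde\rho+2m)\gamma_n^2\|G'\|^2.$$
Here $1-\tilde\rho+2m\ge0$ and $\gamma_n\le1$. Moreover, (3.3) gives
$$(1-2a-2m)-(1-\tilde\rho+2m)=\min\{\tilde\rho-2a,\ 4-4a-3\tilde\rho\}>0.$$

In both cases there are constants $P_1>P_2\ge0$ such that, for large $n$,
$$2\rho_n\langle G,r_n\rangle-\rho_n^2\|G\|^2\le-P_1\|G\|^2+P_2\|G'\|^2+M\|G\|\|\hat h\|.$$
Bound the last term by $\frac14(P_1-P_2)\|G\|^2+M\|\hat h\|^2$. By (4.4), $\|r_n\|^2\le M(\|G\|^2+\|G'\|^2+\|\hat h\|^2)$. The claim follows with $c_1=(P_1+P_2)/2$ and $c_0$ sufficiently small. ∎

The choice (3.1) turns (4.2) into a first-order system. Define
$$b_n=\frac\omega{t_{n+1}},\qquad\kappa=\frac{1-\omega}\omega,$$
$$d_n=\frac{\theta_n(x_n-x_{n-1})+\gamma_n\rho_{n-1}g_{n-1}}{b_n},\qquad u_n=x_n+d_n.$$
Note that $(1+\kappa)b_n=1/t_{n+1}\le1$.

**Lemma 4.3** *For all $n\ge1$,*

$$x_{n+1}=x_n+b_n(u_n-x_n)-\rho_ng_n,\qquad u_{n+1}=u_n-\kappa b_n(u_n-x_n).\tag{4.5}$$

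**Proof** The first identity is (4.2). Together with $\gamma_{n+1}=\theta_{n+1}+b_{n+1}$, it gives
$$b_{n+1}d_{n+1}=\theta_{n+1}b_nd_n+b_{n+1}\rho_ng_n.$$
Since $\theta_{n+1}t_{n+2}=t_{n+1}-1$, we get $d_{n+1}=(1-(1+\kappa)b_n)d_n+\rho_ng_n$. Adding the first identity proves the second. ∎

**Lemma 4.4** *For every $\bar x\in\Gamma$, the sequence*
$$\Phi_n(\bar x)=\|x_n-\bar x\|^2+\kappa^{-1}\|u_n-\bar x\|^2$$
*converges. Moreover,*

$$\sum_n\big(b_n\|d_n\|^2+\|g_n\|^2+\|r_n\|^2\big)<\infty.\tag{4.6}$$

*Consequently, $\{x_n\}$ and $\{u_n\}$ are bounded, and $f_n$, $x_{n+1}-x_n$ and $y_n-x_n$ tend to $0$.*

**Proof** Expanding squares and using $u_n-x_n=d_n$, we find
$$\begin{aligned}\|x_n+b_nd_n-\bar x\|^2+\kappa^{-1}\|u_{n+1}-\bar x\|^2&=\Phi_n(\bar x)-b_n\big(2-(1+\kappa)b_n\big)\|d_n\|^2\\&\le\Phi_n(\bar x)-b_n\|d_n\|^2.\end{aligned}$$
By (2.2), $\langle g_n,y_n-\bar x\rangle\ge0$. Therefore
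$$\begin{aligned}\|x_{n+1}-\bar x\|^2&=\|x_n+b_nd_n-\bar x\|^2-2\rho_n\langle g_n,x_{n+1}-\bar x\rangle-\rho_n^2\|g_n\|^2\\&\le\|x_n+b_nd_n-\bar x\|^2+2\rho_n\langle g_n,r_n\rangle-\rho_n^2\|g_n\|^2.\end{aligned}$$
Lemma 4.2 with $\hat g=\hat g'=0$ now gives, for large $n$,
$$\Phi_{n+1}(\bar x)+c_1\|g_n\|^2+b_n\|d_n\|^2+c_0\big(\|g_n\|^2+\|r_n\|^2\big)\le\Phi_n(\bar x)+c_1\|g_{n-1}\|^2.$$
This proves (4.6) and the convergence of $\Phi_n(\bar x)$. The remaining claims follow from (4.5), Lemma 4.1 and $b_n\le1$. ∎

**Theorem 4.5** *Let Assumption 3.1(a)–(b) hold, together with (c) or (c\*). Let $\{x_n\}$ be generated by Algorithm 3.2 or 3.3, with rule (S1) or (S2) and a nonnegative inertial sequence satisfying (2.6). Then $\{x_n\}$ converges weakly to an element of $VI(\mathcal C,A)$, and $\sum_n\|f_n\|^2<\infty$.*

*In particular, this holds for the parameters (3.4), for which $\theta_n\to1$.*

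**Proof** The summability follows from (4.6). Let $\Omega$ be the set of weak sequential cluster points of $\{x_n\}$. Take $x^*\in\Omega$. By Lemma 4.4, $y_{n_j}\rightharpoonup x^*$ along a subsequence, so $x^*\in\mathcal C$.

Under (c\*), we have $x^*\in VI(\mathcal C,A)$. Under (c), either $\liminf_j\|Ay_{n_j}\|=0$, in which case $Ax^*=0$, or these norms are eventually bounded away from zero. In the latter case, fix $x\in\mathcal C$. Lemma 2.2 and (2.1) give bounded numbers $\pi_j\ge0$ with
$$\langle Ax,x-y_{n_j}\rangle\ge\pi_j\langle f_{n_j},x-y_{n_j}\rangle\to0.$$
Hence $x^*\in\Gamma$. In all cases, $\Omega\subset VI(\mathcal C,A)$ and $\Omega\setminus\Gamma$ is at most countable.

Next let $\bar x,\hat x\in\Omega\cap\Gamma$ and $e=\bar x-\hat x$. Since $\Phi_n(\bar x)-\Phi_n(\hat x)$ converges, so does $S_n=\langle\kappa x_n+u_n,e\rangle$. By (4.5),
$$\langle u_{n+1},e\rangle=(1-t_{n+1}^{-1})\langle u_n,e\rangle+t_{n+1}^{-1}\,\omega S_n.$$
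If $\sum t_n^{-1}=\infty$, then $\langle u_n,e\rangle\to\omega\lim S_n$. Otherwise the increments of $\langle u_n,e\rangle$ are summable. So $\langle u_n,e\rangle$ converges, and hence so does $\langle x_n,e\rangle$. It follows that $\langle\bar x,e\rangle=\langle\hat x,e\rangle$, that is, $\bar x=\hat x$. Thus $\Omega$ is at most countable.

Finally, fix any $v\in\mathcal H$. The bounded sequence $\langle x_n,v\rangle$ has increments tending to zero, so its cluster points form an interval. This interval lies in the countable set $\{\langle x^*,v\rangle:x^*\in\Omega\}$, and is therefore a single point. Hence $\{x_n\}$ converges weakly, and its limit belongs to $\Omega$. ∎

We now turn to acceleration.

**Assumption 4.6** The parameters are given by (3.4) with $1<s<\alpha-1$, and $\sum|\rho_{n+1}-\rho_n|<\infty$. For some $R>0$ and $n_0$, the operator $A$ has a finite modulus $K$ on
$$U=\bigcup_{n\ge n_0}B(x_n,R).$$

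Corollary 4.10 gives situations in which the last condition holds. Write
$$\tau_n=n+\alpha,\qquad k=\alpha-1-s,\qquad\ell_n=\rho_n\lambda_n.$$
Then $\{\ell_n\}$ has bounded variation, $\ell_*:=\inf\ell_n>0$, and

$$x_{n+1}=x_n+\frac s{\tau_n}d_n-\ell_nf_n,\qquad u_{n+1}=u_n-\frac k{\tau_n}d_n,\qquad\sum_n\frac{\|d_n\|^2}{\tau_n}<\infty.\tag{4.7}$$

The difficulty is that (2.4) is useful at time $n$ only when one of the two residuals is a small multiple of $1/n$. So far we know only that $\{f_n\}$ is square summable. We therefore construct an auxiliary proximal trajectory with such small residuals, and show that it attracts the iterates. This trajectory is used only in the proof.

By (4.7), the Cauchy–Schwarz inequality and $y_n-x_n\to0$, as $N\to\infty$ we have

$$\begin{gathered}\sum_{n=N}^{3N}\frac{\|d_n\|}{\tau_n}\to0,\qquad\max_{N\le n\le3N}\|u_n-u_N\|\to0,\\ \sum_{n=N}^{3N}\big(\|d_n\|^2+\|y_n-u_N\|+\|y_n-u_N\|^2\big)=o(N).\end{gathered}\tag{4.8}$$

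In particular, $\min_{N\le n\le3N}\|x_n-u_N\|\to0$. So for all large $n$,

$$y_n\in U,\qquad B(u_n,R/2)\subset U.\tag{4.9}$$

**Lemma 4.7** *Let Assumption 4.6 hold. For each $\eta>0$ there are arbitrarily large $N$ and pairs $(p,q)\in\mathcal G$ such that*
$$\|d_N\|<\eta,\qquad\|u_N-p\|=N\|q\|<\eta.$$

**Proof** We may assume that $12K\eta\le1$ and $6\eta\le R$. By (4.7), $d_N\to0$ along an infinite set of indices. Below, $N$ tends to infinity in this set.

*Claim.* For large $N$, there are no $(p,q)\in\mathcal G$ and $\ell\in(0,N]$ such that $p+\ell q=u_N$ and $\eta\le\|u_N-p\|\le3\eta$.

Suppose there are, and put $\zeta=\|u_N-p\|$. Let $N'\in[2N,3N]$ minimize $\|d_n\|$ over this range. By (4.8), $x_{N'}-x_N\to0$. From (4.7) and boundedness,
$$2\ell_n\langle f_n,y_n-p\rangle\le\|x_n-p\|^2-\|x_{n+1}-p\|^2+M\frac{\|d_n\|}{\tau_n}+M\|g_n\|\|r_n\|.$$
Summing and using (4.6) and (4.8), we obtain, uniformly in $p\in B(u_N,3\eta)$,

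$$\sum_{n=N}^{N'-1}\ell_n\langle f_n,y_n-p\rangle\le o(1).\tag{4.10}$$

On the other hand, $\langle q,u_N-p\rangle=\|q\|\zeta$. By (2.4) and (4.9),
$$\begin{aligned}\langle f_n,y_n-p\rangle&\ge\langle q,y_n-p\rangle-K\|q\|\|y_n-p\|^2\\&\ge\|q\|\big(\zeta-2K\zeta^2-\|y_n-u_N\|-2K\|y_n-u_N\|^2\big).\end{aligned}$$
Here $\zeta-2K\zeta^2\ge\eta/2$ and $\|q\|\ge\eta/N$. By (4.8), the sum in (4.10) is at least $\ell_*\eta^2/4$ for large $N$. This contradiction proves the claim.

Now choose $j$ with $\ell=2^{-j}N\le1$. Since $y_N-u_N\to0$ and $f_N\to0$, Lemma 2.3 applies for large $N$ with starting pair $(y_N,f_N)$. It gives $(p,q)\in\mathcal G$ with $p+\ell q=u_N$ and $\|u_N-p\|<\eta$.

Given such a pair for some $\ell\le N/2$, apply Lemma 2.3 to it with parameter $2\ell$. The defect is $D=\|u_N-p\|<\eta$, so we obtain a solution within $3\eta$ of $u_N$. By the claim, its distance from $u_N$ is less than $\eta$. After $j$ doublings we reach $\ell=N$. ∎

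**Lemma 4.8** *Let Assumption 4.6 hold. There are $N$ and pairs $(p_n,q_n)\in\mathcal G$, $n\ge N$, such that*

$$\tau_n\|q_n\|\to0,\qquad\sum_n\tau_n\|q_n\|^2<\infty,\qquad\sum_n\tau_n^2\|q_{n+1}-q_n\|^2<\infty.\tag{4.11}$$

*Moreover, the quantities*
$$G_n=g_n-\lambda_nq_{n+1},\qquad\hat h_n=\lambda_nq_{n+1}-\sigma\gamma_n\lambda_{n-1}q_n,\qquad\Delta_n=\|x_n-p_n\|^2+c_1\|G_{n-1}\|^2$$
*satisfy*

$$\Delta_{n+1}+c_0\|G_n\|^2\le\Big(1-\frac2{\tau_n}\Big)\Delta_n+M\|\hat h_n\|^2\qquad\forall n\ge N.\tag{4.12}$$

**Proof** Fix $\varepsilon>0$ with $4K(s+2)\varepsilon\le\min\{1,s-1\}$ and $6\varepsilon\le R$. For a pair $(p_n,q_n)\in\mathcal G$, define
$$\delta_n=x_n-p_n,\qquad e_n=u_n-p_n=d_n+\delta_n,\qquad Z_n=se_n-\tau_n\ell_nq_n.$$
In Steps 1–4 we suppose that $n$ is large and that $\|e_n\|,\|Z_n\|\le\varepsilon$. Neither the constants nor the required size of $n$ depend on the pair.

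**Step 1: the next pair.** Apply Lemma 2.3 to $(p_n,q_n)$ with $u=p_n+b_ne_n$ and $\ell=\ell_n$. The defect is $\|Z_n\|/\tau_n\le\varepsilon$, so the hypotheses follow from (4.9) and the choice of $\varepsilon$. We obtain $(p_{n+1},q_{n+1})\in\mathcal G$ with $p_n,p_{n+1}\in U$ and

$$p_{n+1}=p_n+b_n(u_n-p_n)-\ell_nq_{n+1}.\tag{4.13}$$

Put $W_n=\tau_n(p_{n+1}-p_n)$. Then

$$\|W_n\|\le2\|Z_n\|,\qquad\tau_n\ell_nq_{n+1}=se_n-W_n,\qquad\tau_n\ell_nq_n=se_n-Z_n.\tag{4.14}$$

It follows that

$$2K\ell_n\max\{\|q_n\|,\|q_{n+1}\|\}\le\nu_n:=\frac{s-1}{2\tau_n}<\frac12.\tag{4.15}$$

**Step 2: comparison with the iterates.** Subtracting (4.13) from (4.5) gives $\delta_{n+1}=(1-b_n)\delta_n-\rho_nG_n$. Since $y_n-p_{n+1}=\delta_{n+1}+r_n$, we have
$$\|\delta_{n+1}\|^2=(1-b_n)^2\|\delta_n\|^2-2\rho_n\langle G_n,y_n-p_{n+1}\rangle+2\rho_n\langle G_n,r_n\rangle-\rho_n^2\|G_n\|^2.$$
Now $\rho_nG_n=\ell_n(f_n-q_{n+1})$. Apply (2.4) with the small residual $q_{n+1}$ on its right side. By (4.15),
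$$-2\rho_n\langle G_n,y_n-p_{n+1}\rangle\le2\nu_n\big(\|\delta_{n+1}\|^2+\|r_n\|^2\big).$$
For large $n$ we have $2\nu_n\le c_0$ and $c_1-c_0\le(1-b_n)^2c_1$. Lemma 4.2, with $\hat g=\lambda_nq_{n+1}$ and $\hat g'=\lambda_{n-1}q_n$, then gives
$$(1-2\nu_n)\Delta_{n+1}+c_0\|G_n\|^2\le(1-b_n)^2\Delta_n+M\|\hat h_n\|^2.$$
This implies (4.12) for large $n$, because $s>1$ and
$$\frac{(1-b_n)^2}{1-2\nu_n}=1-\frac{s+1}{\tau_n}+O(\tau_n^{-2}).$$
By (4.14), we also have

$$\|\hat h_n\|^2\le M\tau_n^{-2}\big(\|e_n\|^2+\|Z_n\|^2\big).\tag{4.16}$$

**Step 3: estimates for $e_{n+1}$ and $Z_{n+1}$.** By (4.7),
$$e_{n+1}=e_n-\frac{W_n+kd_n}{\tau_n}=\Big(1-\frac1{\tau_n}\Big)e_n+\frac1{\tau_n}\big(\delta_n+(1-k)d_n-W_n\big).$$
Convexity of the squared norm gives

$$\|e_{n+1}\|^2\le\Big(1-\frac1{\tau_n}\Big)\|e_n\|^2+\frac M{\tau_n}\big(\|Z_n\|^2+\Delta_n+\|d_n\|^2\big).\tag{4.17}$$

By (4.14), $Z_n=W_n+\tau_n\ell_n(q_{n+1}-q_n)$. Expanding the square and using (2.4) and (4.15), we get
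$$(1-\nu_n)\|W_n\|^2+\tau_n^2\ell_n^2\|q_{n+1}-q_n\|^2\le\|Z_n\|^2.$$
Put $Z_n'=se_{n+1}-\tau_{n+1}\ell_nq_{n+1}$. The formula for $e_{n+1}$ and (4.14) give
$$Z_n'=(1-2\nu_n)W_n-2\nu_n\frac s{s-1}(e_n+kd_n).$$
Using convexity again, together with $1-2\nu_n\le(1-\nu_n)^2$, we obtain

$$\|Z_n'\|^2+\tfrac12\tau_n^2\ell_n^2\|q_{n+1}-q_n\|^2\le(1-\nu_n)\|Z_n\|^2+\frac M{\tau_n}\big(\Delta_n+\|d_n\|^2\big).\tag{4.18}$$

Finally, $Z_{n+1}=Z_n'+(\ell_{n+1}/\ell_n-1)(Z_n'-se_{n+1})$, so

$$\|Z_{n+1}\|^2\le\|Z_n'\|^2+M|\ell_{n+1}-\ell_n|\big(\|Z_n'\|^2+\|e_{n+1}\|^2\big).\tag{4.19}$$

**Step 4: a joint energy.** Let
$$E_n=\|e_n\|^2+B_1\|Z_n\|^2+B_2\Delta_n.$$
First choose $B_1\ge1$ so that $B_1\nu_n/2$ dominates the coefficient of $\|Z_n\|^2$ in (4.17). Then choose $B_2\ge1$ so that $B_2/\tau_n$ dominates the total coefficient of $\Delta_n$ in (4.17) plus $B_1$ times (4.18).

Add (4.17), $B_1$ times (4.18), and $B_2$ times (4.12). Using (4.16) and (4.19), we find a constant $c>0$ such that

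$$E_{n+1}+c\Big(\frac{E_n}{\tau_n}+\tau_n^2\|q_{n+1}-q_n\|^2\Big)\le(1+\chi_n)E_n+M\frac{\|d_n\|^2}{\tau_n},\tag{4.20}$$

where $\chi_n=M(|\ell_{n+1}-\ell_n|+\tau_n^{-2})$ is summable.

**Step 5: induction.** Let $\Pi=\prod_{n\ge1}(1+\chi_n)$. By Lemma 4.7, (4.7) and $g_n\to0$, we can choose a large $N$ and $(p_N,q_N)\in\mathcal G$ with
$$\Pi\Big(E_N+M\sum_{n\ge N}\frac{\|d_n\|^2}{\tau_n}\Big)\le\varepsilon^2.$$
Whenever $E_n\le\varepsilon^2$, Steps 1–4 apply at the index $n$. Iterating (4.20) from $N$ to $n$ then gives $E_{n+1}\le\varepsilon^2$. So the construction continues for all $n\ge N$.

By Lemma 2.4, $\{E_n\}$ converges, and both $\sum E_n/\tau_n$ and $\sum\tau_n^2\|q_{n+1}-q_n\|^2$ are finite. Since $\sum1/\tau_n=\infty$, we have $E_n\to0$. Finally, $\tau_n^2\|q_n\|^2\le ME_n$ by (4.14), which proves (4.11). ∎

**Theorem 4.9** *Let Assumptions 3.1(a)–(b) and 4.6 hold, with rule (S1) or (S2).*

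(i) *For Algorithms 3.2 and 3.3,*
$$\sum_nn\|f_n\|^2<\infty,\qquad\min_{1\le j\le n}\|f_j\|=o(1/n).$$

(ii) *For Algorithm 3.3, $\|f_n\|=o(1/n)$. In particular,*
$$\|y_n-P_{\mathcal C}(y_n-Ay_n)\|=o(1/n).$$

**Proof** (i) By (4.11), $\sum\tau_n\|\hat h_n\|^2<\infty$. Multiply (4.12) by $\tau_n$, use $\tau_n-2\le\tau_{n-1}$, and sum. This gives $\sum\tau_n\|G_n\|^2<\infty$. Since $f_n=q_{n+1}+G_n/\lambda_n$, the first assertion follows. The second follows from
$$n^2\min_{n\le j\le2n}\|f_j\|^2\le\sum_{j=n}^{2n}j\|f_j\|^2\to0.$$

(ii) Now $\sigma=1$, and
$$\hat h_n=\lambda_n(q_{n+1}-q_n)+(\lambda_n-\gamma_n\lambda_{n-1})q_n.$$
The coefficients $\lambda_n-\gamma_n\lambda_{n-1}$ are square summable, because $\{\lambda_n\}$ has bounded variation and $1-\gamma_n=O(1/n)$. By (4.11), it follows that $\sum\tau_n^2\|\hat h_n\|^2<\infty$.

Multiply (4.12) by $\tau_n^2$, use $\tau_n^2-2\tau_n\le\tau_{n-1}^2$, and sum. This gives $\sum\tau_n^2\|G_n\|^2<\infty$, so $\tau_n\|G_n\|\to0$. Since also $\tau_n\|q_{n+1}\|\to0$, the claim follows. ∎

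**Corollary 4.10** *Let Assumption 3.1(a)–(b) hold. Use the parameters (3.4) with $1<s<\alpha-1$, and let $\{\rho_n\}$ have bounded variation. In each of the following cases, $\{x_n\}$ converges weakly to a solution $x^*$ and the conclusions of Theorem 4.9 hold.*

(i) *Condition (c) holds, and the weak limit satisfies $Ax^*\neq0$.*

(ii) *$A$ has a finite modulus on every bounded set. In this case $x^*\in\Gamma$.*

(iii) *$\mathcal H$ is finite dimensional, (c) or (c\*) holds, and $A$ has a finite modulus on some neighbourhood of the limit.*

**Proof** (i) Theorem 4.5 gives $y_n\rightharpoonup x^*$. By (c) and $x_n-y_n\to0$, there is $m>0$ with $\|Ax_n\|\ge2m$ for all large $n$. Taking $R=m/L$ and $n_0$ large, we have $\|Ax\|\ge m$ on $U$. By Lemma 2.2, $A$ has modulus $2L/m$ on $U$.

(ii) Let $(y_j,f_j)\in\mathcal G$, $y_j\rightharpoonup y$ and $f_j\to0$. For $x\in\mathcal C$, (2.1) and (2.3) give $\langle Ax,x-y_j\rangle\ge\pi_j\langle f_j,x-y_j\rangle$ with bounded $\pi_j$. Hence $y\in\Gamma$. Constant sequences show that $VI(\mathcal C,A)=\Gamma$. So (c\*) holds and Theorem 4.5 applies. Assumption 4.6 holds because $U$ is bounded.

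(iii) Here $x_n\to x^*$, so $U$ can be chosen inside the given neighbourhood. ∎

**Remark 4.11** For Algorithm 3.2, Theorem 4.5 covers all the operators, stepsizes and parameter sequences allowed in [17, Theorems 4.8 and 4.12], and it drops their coupling inequality. Corollary 4.10(i) adds only $Ax^*\ne0$ to their operator assumptions. The exponent in Theorem 4.9 is the one known to be optimal for first-order methods on monotone problems [22]. Our rates are asymptotic for each fixed problem, and we do not give explicit constants.

## 5 Examples

The examples in this section are analytic, and no numerical experiments are reported. The first two describe operators with a finite modulus on bounded sets. Corollary 4.10(ii) applies to them whenever Assumption 3.1(a)–(b) holds, even if $A$ vanishes at every solution.

**Example 5.1** Let $A=\varphi B$ on $\mathcal C$, where $B$ is monotone. Suppose that on each bounded subset of $\mathcal C$ the function $\varphi$ is Lipschitz continuous and has a positive lower bound. Then (2.3) holds on bounded sets with $\pi=\varphi(y')/\varphi(y)$.

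Such an operator need not be cohypomonotone, that is, it need not satisfy $\langle Ax-Ay,x-y\rangle\ge-c\|Ax-Ay\|^2$ for any $c$. For $Ax=x/(1+x^2)$ on $\mathbb R$, this inequality would force $A'\ge-c(A')^2$, which fails just to the right of $x=1$.

**Example 5.2** Let $A=\nabla h$ on $\mathcal C$, where $h=\phi/\psi$. Suppose that $\phi$ is convex and differentiable, and that $\psi$ is continuous and affine with $\inf_{\mathcal C}\psi>0$. Convexity of $\phi-h(y)\psi$ gives
$$\psi(y')\big(h(y')-h(y)\big)\ge\psi(y)\langle Ay,y'-y\rangle.$$
Combine this with the inequality obtained by exchanging $y$ and $y'$. We obtain (2.3) on bounded sets, with $\pi=(\psi(y)/\psi(y'))^2$.

The last example shows that the correction cannot be omitted.

**Example 5.3** Identify $\mathcal C=\mathcal H=\mathbb R^2$ with $\mathbb C$, and let $Ax=iLx$. This operator is monotone, and $0$ is the only solution. With $\rho_n\equiv\rho>0$, $\lambda_n\equiv\lambda$ and $a=\lambda L$, the uncorrected scheme (1.2) becomes
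$$x_{n+1}=T\big((1+\theta_n)x_n-\theta_nx_{n-1}\big),\qquad T=1-\rho(ia+a^2).$$

(i) Let $\theta_n=n/(n+\alpha)$. The limiting characteristic polynomial $\zeta^2-2T\zeta+T$ has roots
$$\zeta_\pm=1\pm\sqrt{\rho a}\,e^{-i\pi/4}+O(a).$$
So $|\zeta_+|>1>|\zeta_-|$ for small $a$. Perron's theorem [8, Section 8.2] concerns linear recurrences whose coefficients converge, whose last coefficient never vanishes, and whose limiting roots have distinct moduli. It states that each root equals $\lim x_{n+1}/x_n$ for some solution. Hence (1.2) diverges exponentially for some starting points.

(ii) Let $\rho=1$, $\theta_n\equiv\theta=1/4$ and $a=0.9$. The characteristic roots $\zeta_1,\zeta_2$ have sum $S=(1+\theta)T$ and product $P=\theta T$. If both were in the closed unit disc, then
$$|S-P\bar S|=\big|\zeta_1(1-|\zeta_2|^2)+\zeta_2(1-|\zeta_1|^2)\big|\le(|\zeta_1|+|\zeta_2|)(1-|\zeta_1\zeta_2|)\le1.$$
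But $|\operatorname{Im}(S-P\bar S)|=(1+\theta)a=9/8$. So (1.2) again has unbounded trajectories.

The parameters in (ii) satisfy [17, Assumption 3.1]. Thus the case $\rho_n\equiv1$ of [17, Theorem 4.8] needs a further restriction; the factor $1-\lambda L$ is lost in inequality (4.14) of that paper. Our proofs do not use that theorem. By Theorem 4.5, Algorithm 3.2 converges in both (i) and (ii).

## 6 Conclusion

One correction term removes the coupling between inertia and relaxation in the method of [17]. Under the operator assumptions of that paper, the inertial factor may tend to $1$ while the relaxation factor stays equal to $1$. If $A$ does not vanish at the limit, or has a finite modulus near the trajectory, Nesterov-type parameters give residuals $o(1/n)$. This rate holds for the best iterate of Algorithm 3.2 and for the last iterate of Algorithm 3.3.

For a general quasimonotone operator that vanishes at the limit, we prove only the best-iterate rate $o(n^{-1/2})$. We also leave open whether Algorithm 3.2 has the last-iterate rate in its full stepsize range.
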